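# Private Federated Learning Without Smoothness: Contraction at Every Noise Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study projected noisy stochastic gradient descent (SGD) when each round uses a fresh random batch and only the final model is published. Its privacy depends on how soon the iteration forgets its past. Let $D$ be the radius of the parameter set in units of the per-round noise, and let $\lambda$ be the ratio of the gradient bound to the gradient noise. Smooth convex losses are known to give forgetting in $O(D^2)$ rounds. Without smoothness, existing dimension-free estimates give $O(D^{2+4\lambda^2})$. We prove that $O(D^2)$ rounds suffice for every $\lambda$, which is optimal in $D$. The constant depends only on $\lambda$ whenever the usual risk bound for SGD is nontrivial, and only the average loss has to be convex. As a result, the privacy loss stops growing at every noise level, and for strongly convex losses an arbitrarily long run attains the optimal privacy-utility trade-off up to logarithms. The proof is a dimension-free version of the Krylov–Safonov growth argument, with entropy in place of volume.**

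## I. Introduction

In federated learning (FL) [2], a server trains a model from gradients supplied by its users. Noise in these gradients provides differential privacy (DP) [3], but composition theorems charge for every round. If the server is trusted and the intermediate models stay hidden, one hopes to pay only for the rounds that the final model still remembers.

Asoodeh, Chen, Calmon, and Özgür [1] quantified this memory by treating each round as a Markov kernel and multiplying the contraction coefficients of these kernels. Their method, developed further in [4], does not need smoothness. The time it takes to certify forgetting, however, is exponential in $D^2$.

For smooth convex losses the true time is of order $D^2$. This follows from privacy amplification by iteration [5] and was established by Altschuler and Talwar [6, 7]; see [8, 9] for the strongly convex case. Relaxing the smoothness assumption was posed as a problem in [6, 9], and Hölder gradients were treated in [10, 11]. For nondifferentiable losses, such as the hinge loss, the closest work is that of Bravo, Flores-Mella, and Guzmán [11]. Their estimate yields $O(D^2)$ when $\lambda^2=O(1/\log D)$, and an exponent that grows with $\lambda^2$ otherwise. They also show that no choice of shifts in the method of [5] improves their estimate.

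In this paper, we show that the exponent is $2$ at every noise level. Nonsmoothness costs only a factor depending on $\lambda$, even when the individual losses are nonconvex. We deduce that a run of any length is essentially as private as $O(D^2\log(1/\delta))$ public rounds. Our factor is doubly exponential in $\lambda^2$, so the result settles the scaling but is not a numerical accountant. We show that a singly exponential factor is unavoidable.

The proof follows the plan that Krylov and Safonov [12] devised for diffusions with merely measurable coefficients, using the sliding paraboloids of [13, 14]. Discrete-time versions of that theory exist [15], but their constants depend on the dimension. We replace the volume estimates by a transport inequality for the heat flow, which was brought to the analysis of Langevin algorithms in [16]. The new steps are a localized form of this inequality and a covering argument that never compares the volumes of two balls.

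**Notation.** For a Markov kernel $\mathsf K$, we write $\mathsf K(w)$ for its output law at $w$, $\mu\mathsf K$ for its output law when the input has law $\mu$, and $\mathsf K U(w)=\int U\,\mathrm d\mathsf K(w)$. The Euclidean ball of radius $\rho$ in $\mathbb R^d$ is $\mathsf{ball}(\rho)$, and $\mathsf Q$ is the standard Gaussian tail function.

## II. Preliminaries

### A. Differential Privacy

For $\varepsilon\ge0$, let $\mathsf E_\varepsilon(\mu\|\nu):=\sup_A[\mu(A)-e^\varepsilon\nu(A)]$. Thus $\mathsf E_0$ is the total variation distance $\mathsf{TV}$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathsf E_\varepsilon(\mathcal M_x\|\mathcal M_{x'})\le\delta$ whenever the datasets $x$ and $x'$ differ in one entry.

### B. Information Theory

The contraction coefficient $\eta_\varepsilon(\mathsf K)$ is the least constant such that $\mathsf E_\varepsilon(\mu\mathsf K\|\nu\mathsf K)\le\eta_\varepsilon(\mathsf K)\,\mathsf E_\varepsilon(\mu\|\nu)$ for all $\mu,\nu$. It is submultiplicative under composition of kernels.

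**Theorem 1** ([17], see also [1])**.** *We have $\eta_\varepsilon(\mathsf K)=\sup_{w,w'}\mathsf E_\varepsilon(\mathsf K(w)\|\mathsf K(w'))$. In particular, $\eta_\varepsilon(\mathsf K)\le\eta_0(\mathsf K)$.*

We need two standard facts about Gaussian shifts.

**Lemma 1.** *(a) Let $U(v)=\mathbb E\,\varphi(v+Z)$, where $0\le\varphi\le1$ and $Z\sim\mathcal N(0,\mathrm I)$. If $U(v)\le\mathsf Q(z)$, then $U(v')\le\mathsf Q(z-\|v-v'\|)$.*

*(b) In a process driven by independent standard Gaussians $Z_j$, replace $Z_j$ by $Z_j+h_j$, where $h_j$ depends on the past and $\sum_j\|h_j\|^2\le a^2$. An event of probability $p$ for the original process has probability at most $(e^{a^2}p)^{1/2}$ for the shifted one.*

Part (a) is the Neyman–Pearson lemma. Part (b) follows from Cauchy–Schwarz, since the likelihood ratio has second moment at most $e^{a^2}$.

Let $\mathsf W_2$ be the quadratic Wasserstein distance. For a law $\nu$ with density $p$, let $\mathsf H(\nu):=\int p\log p$. The next lemma is the evolution variational inequality of the heat flow.

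**Lemma 2** ([18], see also [16])**.** *Let $\mu,\nu$ have finite second moments, let $\mathsf H(\nu)<\infty$, and put $\tilde\mu:=\mu*\mathcal N(0,\mathrm I)$. Then*
$$\mathsf W_2^2(\tilde\mu,\nu)\le\mathsf W_2^2(\mu,\nu)+\mathsf H(\nu)-\mathsf H(\tilde\mu).$$

## III. Federated Learning

There are $n$ users, and user $i$ holds $x_i$. We use the update of [1] with a constant learning rate $\eta$ and noise level $\sigma$. As in [4, 6, 11], and unlike the single pass of [1], batches are drawn independently across rounds. Every round is therefore the same kernel $\mathsf K$ on $\mathsf{ball}(\rho)$.

**Algorithm 1** Federated learning with independent batches

1. Choose $W_0\in\mathsf{ball}(\rho)$ independently of the data.
2. For $t=1,\dots,T$:
   - Draw a uniformly random set $\mathsf B_t$ of $m$ users.
   - Each $j\in\mathsf B_t$ sends $G_t^j=\nabla\ell(W_{t-1},x_j)+\sigma Z_t^j$, where $Z_t^j\sim\mathcal N(0,\mathrm I)$.
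   - Set $W_t=\mathsf{proj}_\rho\big(W_{t-1}-\frac\eta m\sum_{j\in\mathsf B_t}G_t^j\big)$.
3. Release $W_T$.

**Assumption 1.** The maps $\nabla\ell(\cdot,x_i)$ are measurable and have norm at most $L$. The average loss $F:=\frac1n\sum_i\ell(\cdot,x_i)$ is $\gamma$-strongly convex on $\mathsf{ball}(\rho)$ for some $\gamma\ge0$. At every $w\in\mathsf{ball}(\rho)$, the vector $\frac1n\sum_i\nabla\ell(w,x_i)$ is a subgradient of $F$.

Convex $L$-Lipschitz losses satisfy this assumption with any measurable choice of subgradients of norm at most $L$. Define
$$D:=\frac{\rho\sqrt m}{\eta\sigma},\qquad \lambda:=\max\Big\{1,\ \frac{L\sqrt m}{\sigma},\ \frac dD\Big\}.\tag{1}$$
The third entry exceeds the second only when $\eta d\sigma^2/m>L\rho$. In that case the usual risk bound, stated in Corollary 1, is already of the trivial order $L\rho$.

### A. Warm-Up: Two Existing Routes

The first route steers one trajectory onto another. Write $\lambda_0:=L\sqrt m/\sigma$. For convex losses, a subgradient step increases squared distances by at most $4\lambda_0^2$ in units of the noise [19]. The optimal steering gives [11]
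$$\mathsf{KL}(\mathsf K^T(w)\|\mathsf K^T(w'))\le 2D^2/T+2\lambda_0^2(1+\log T).$$
Take $T\approx D^2$ and use $\mathsf{TV}\le1-\frac12e^{-\mathsf{KL}}$. Repeating this block gives forgetting after order $D^{2+4\lambda_0^2}$ rounds. The loss arises because steering has a fixed price at each distance scale between $D$ and $1$.

The second route compares the iterates with the Gibbs law of $F$. In the unconstrained setting, [16] shows that their time-averaged law comes within $O(\lambda_0^2)$ of it in relative entropy. When $\lambda_0$ is large, two laws with this property can still be mutually singular.

### B. Contraction at Every Noise Level

**Theorem 2.** *Suppose that Assumption 1 holds, $D\ge2$, and $\eta\gamma\le1$. Let*
$$T_*:=\min\Big\{D^2,\ \frac{\log D}{\eta\gamma}\Big\},$$
*with $T_*=D^2$ if $\gamma=0$. Then, for all $\varepsilon\ge0$ and $T\ge1$,*
$$\eta_\varepsilon(\mathsf K^T)\le2e^{-c_\lambda T/T_*},$$
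*where $c_\lambda=\exp(-e^{C\lambda^2})$ and $C$ is a universal constant.*

All proofs are in the Appendix. The idea is as follows. Fix an event for the final model, and call a pair (time, position) *bad* if the event is very unlikely from there. Sort the other pairs by their distance to the bad set. Around a typical pair at distance $r$ there is a space-time region of width comparable to $r$ that contains no bad pair. Steering a bad trajectory into that region crosses only a bounded number of scales, so it has bounded cost. Once there, an entropy bound forces the trajectories to fill a fixed fraction of the region.

Relaxing the definition of bad by a fixed amount therefore adds a fixed amount of mass, and it does so for all scales at once. After a bounded number of repetitions, more than half of the pairs are bad. This cannot hold for both an event and its complement.

Neither $D^2$ nor an exponential dependence on $\lambda^2$ can be removed.

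**Proposition 1.** *Let $d=1$.*

*(a) For the zero loss, $\eta_0(\mathsf K^T)\ge1-8T/D^2$.*

*(b) For every $\lambda\ge4$, there is a convex loss with $D=\lambda/2$ for which $\eta_0(\mathsf K^T)\ge1-2T\,\mathsf Q(\lambda/2)$.*

**Remark 1.** The proof uses the batches only through (2) in the Appendix and their being i.i.d. across rounds. Theorem 2 thus also covers one pass over i.i.d. data, with the kernel averaged over those data. It covers the projected Langevin algorithm with step $h$ as well. That algorithm mixes in $O(\rho^2/h)$ steps whenever $hL^2$ and $hd^2/\rho^2$ are bounded, however large the bounds are.

## IV. Privacy-Utility Trade-off

### A. Privacy Guarantee

Let $\delta_{T_0}(\varepsilon)$ be the least $\delta$ such that publishing all iterates of $T_0$ rounds is $(\varepsilon,\delta)$-DP from every fixed starting point. Any accountant for the subsampled Gaussian mechanism bounds this quantity.

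**Theorem 3.** *Suppose that the hypotheses of Theorem 2 hold for every dataset. Then, for all $T$ and $T_0$, Algorithm 1 is $(\varepsilon,\delta)$-DP with*
$$\delta=\delta_{T_0}(\varepsilon)+2e^{-c_\lambda T_0/T_*}.$$

This bound does not depend on $T$. With $T_0$ chosen suitably, it tends to zero as $n\to\infty$ when $\varepsilon>0$ and the other parameters are fixed.

### B. Utility Guarantee

Contraction also transfers the classical guarantee for averaged iterates to the last iterate.

**Corollary 1.** *Under the hypotheses of Theorem 2,*
$$\mathbb E F(W_T)-\min F\le\frac\eta2\Big(L^2+\frac{d\sigma^2}m\Big)+4L\rho\,e^{-c_\lambda T/T_*}.$$

**Corollary 2.** *Let Assumption 1 hold for every dataset. Fix $\lambda\ge1$, and let $n\ge2$, $\varepsilon,\delta\in(0,1)$, $\iota:=\log(2n/\delta)$, $m\ge8\lambda\sqrt\iota$, and $\sigma=L\sqrt m/\lambda$. For a sufficiently large constant $C_\lambda$, choose*
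$$\text{(a)}\ \ \eta=\frac{C_\lambda\iota^4}{\gamma n^2\varepsilon^2}\ \ (\gamma>0)\qquad\text{or}\qquad\text{(b)}\ \ \eta=\frac{C_\lambda\rho\,\iota^{3/2}}{Ln\varepsilon}.$$
*Suppose that this choice gives $\eta\gamma\le1$ and $D\ge\max\{2,d/\lambda\}$. Then Algorithm 1 is $(\varepsilon,\delta)$-DP for every $T$. For every $T\ge n^2$, its excess risk is*
$$\text{(a)}\ \ O_\lambda\Big(\frac{dL^2\iota^4}{\gamma n^2\varepsilon^2}\Big),\qquad\text{(b)}\ \ O_\lambda\Big(\frac{dL\rho\,\iota^{3/2}}{n\varepsilon}\Big).$$

Up to logarithms, (a) matches the lower bound of [20] for all $(\varepsilon,\delta)$-DP algorithms. Rate (b) is, up to logarithms, that of the exponential mechanism. It is a factor $\sqrt d$ above the optimum for $\delta>0$.

## V. Conclusion

With independent batches, noisy SGD on a Lipschitz objective with a convex average forgets its past in $O(D^2)$ rounds at any fixed noise level. This is the same order as in the smooth case, and it gives privacy guarantees that hold uniformly in the length of training.

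Two questions are not settled here. The first is the true cost of nonsmoothness, which our bounds place between a single and a double exponential in $\lambda^2$. The second concerns one shuffled pass over a fixed dataset. Our proof compares every round with one Gibbs law, so it requires every round to have the same mean loss and the same learning rate.

## Appendix

### A. Normalization

Measure the model in units of $\eta\sigma/\sqrt m$. The parameter set becomes $\mathcal W:=\mathsf{ball}(D)$, with projection $\Pi$. A round becomes $x\mapsto\Pi(x-g(x)+Z)$, where $Z\sim\mathcal N(0,\mathrm I)$ and $g$ is the rescaled gradient field of a fresh batch.

Put $f(x):=\frac m{\eta\sigma^2}F(\eta\sigma x/\sqrt m)$ and $\alpha:=\eta\gamma$. Assumption 1 gives, for $x,y\in\mathcal W$,
$$\|g(x)\|\le\lambda,\qquad\langle\mathbb Eg(x),x-y\rangle\ge f(x)-f(y)+\tfrac\alpha2\|x-y\|^2.\tag{2}$$
In particular, $f$ is $\lambda$-Lipschitz and $\mathbb Eg$ is monotone.

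We observe the chain just before noise is added. Its kernel $\mathsf P$ on $\mathbb R^d$ sends $v$ to $X-g(X)$, where $X=\Pi(v+Z)$. The output of $\mathsf P$ lies in $\mathsf{ball}(D+\lambda)$. A sequence of bounded measurable functions $U_t\ge0$ is *harmonic* if $U_t=\mathsf PU_{t+1}$.

Add a constant to $f$ so that $\pi(\mathrm dy):=e^{-2f(y)}\mathrm dy$ is a probability measure on $\mathcal W$. Define
$$\bar p(\xi):=\exp\big(-2f(\Pi\xi)-\|\xi-\Pi\xi\|^2\big),\qquad\xi\in\mathbb R^d,$$
and let $\bar\pi$ be the image of $\bar p(\xi)\mathrm d\xi$ under $\Pi$. Then $\bar\pi\ge\pi$.

To bound the mass of $\bar\pi$, substitute $\xi=(1+r/D)y$ with $y\in\mathcal W$. Since $\|\Pi\xi-y\|\le r$ and $d\le\lambda D$,
$$\int_{\mathsf{ball}(D+r)}e^{-2f(\Pi\xi)}\mathrm d\xi\le(1+r/D)^de^{2\lambda r}\le e^{3\lambda r}.$$
Using $3\lambda r\le r^2/2+9\lambda^2/2$ and $\lambda\ge1$, we get
$$\bar\pi(\mathcal W)\le\int_0^\infty2re^{-r^2+3\lambda r}\mathrm dr\le2e^{9\lambda^2/2}\le e^{6\lambda^2}.\tag{3}$$
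This is the only place where the dimension enters the proof of Theorem 2.

### B. A Localized Entropy Estimate

The first lemma adapts the one-step estimate of [16] to the projected chain.

**Lemma 3.** *Let $\mu$ have bounded support, and let $\nu=\pi(\cdot\,|A)$ with $\pi(A)>0$. There are random vectors $X\in\mathcal W$, $V\sim\mu\mathsf P$, and $Y\sim\nu$ with $\|V-X\|\le\lambda$ such that, for every bounded measurable $\varphi$,*
$$\mathbb E\|V-Y\|^2+\alpha\mathbb E\|X-Y\|^2\le\mathsf W_2^2(\mu,\nu)+\lambda^2+\mathbb E\varphi(X)+\log\frac{\int e^{-\varphi}\mathrm d\bar\pi}{\pi(A)}.$$

*Proof.* Let $p$ be the density of $\mu*\mathcal N(0,\mathrm I)$, and couple $\xi\sim p$ optimally with $Y\sim\nu$. Set $X=\Pi\xi$ and $V=X-g(X)$, with $g$ independent of $(\xi,Y)$. Lemma 2, the projection inequality, and (2) give, respectively,
$$\begin{aligned}
\mathbb E\|\xi-Y\|^2&\le\mathsf W_2^2(\mu,\nu)+\mathsf H(\nu)-\mathbb E\log p(\xi),\\
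\mathbb E\|X-Y\|^2&\le\mathbb E\|\xi-Y\|^2-\mathbb E\|\xi-X\|^2,\\
\mathbb E\|V-Y\|^2+\alpha\mathbb E\|X-Y\|^2&\le\mathbb E\|X-Y\|^2+2\mathbb Ef(Y)-2\mathbb Ef(X)+\lambda^2.
\end{aligned}$$
Add these and use $\mathsf H(\nu)+2\mathbb Ef(Y)=-\log\pi(A)$. The resulting upper bound is
$$\mathsf W_2^2(\mu,\nu)+\lambda^2-\log\pi(A)+\mathbb E\log\frac{\bar p(\xi)}{p(\xi)}.$$
By Jensen's inequality, the last term is at most $\mathbb E\varphi(X)+\log\int e^{-\varphi}\mathrm d\bar\pi$. ∎

For a harmonic sequence $(U_t)_{t_0\le t\le t_1}$ and a number $M>0$, define
$$\psi_t(y):=\inf_{v\in\mathbb R^d}\big\{MU_t(v)+\|v-y\|^2\big\}.$$
This is small when $y$ is near a point where $U_t$ is small.

**Lemma 4.** *Let $A\subset\mathcal W$ and $s:A\to\{t_0,\dots,t_1-1\}$ be measurable, with $\psi_{s(y)}(y)\le M/4$ for $y\in A$. Let $A^*$ consist of those $y\in A$ for which $\psi_t(y)\ge M$ at some $t\in(s(y),t_1]$. Let $e(y)$ be the first such $t$ if $y\in A^*$, and $t_1$ otherwise. Then, for every $k\in\mathbb R$,*
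$$M\pi(A^*)-\frac M4\pi(A)+k\int_A\big(e(y)-s(y)\big)\,\pi(\mathrm dy)\le e^{k+\lambda^2}\sum_{t=t_0+1}^{t_1}\big[\bar\pi(S_t)+e^{-M}\bar\pi(\mathcal W)\big],$$
*where $S_t$ is the set of points of $\mathcal W$ within distance $\lambda$ of*
$$\Gamma_t:=\{v:\ U_t(v)\le2,\ \operatorname{dist}(v,A)\le\sqrt{2M}\}.$$

*Proof.* Fix $t$. Put $A_t:=\{y\in A:s(y)<t\le e(y)\}$ and $\Sigma_t:=\bar\pi(S_t)+e^{-M}\bar\pi(\mathcal W)$. We claim that
$$\int_{A_t}\big(\min\{\psi_t,M\}-\psi_{t-1}+k\big)\,\mathrm d\pi\le e^{k+\lambda^2}\Sigma_t.\tag{4}$$
We may assume $\pi(A_t)>0$. Let $\nu=\pi(\cdot\,|A_t)$ and $\zeta>0$. The function $U_{t-1}$ is bounded and continuous. We can therefore choose from a countable dense set a bounded measurable $v(y)$ that attains $\psi_{t-1}(y)$ up to $\zeta$. Let $\mu$ be the image of $\nu$ under $y\mapsto v(y)$.

Apply Lemma 3 with $\varphi=M\mathbb 1_{\mathcal W\setminus S_t}$. By harmonicity,
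$$\begin{aligned}
\int\psi_{t-1}\,\mathrm d\nu+\zeta&\ge M\,\mathbb EU_t(V)+\mathsf W_2^2(\mu,\nu)\\
&\ge\mathbb E\big[MU_t(V)+\|V-Y\|^2-\varphi(X)\big]-\lambda^2-\log\frac{\Sigma_t}{\pi(A_t)}.
\end{aligned}$$
If $X\in S_t$, the expression in brackets is at least $\psi_t(Y)$. If $X\notin S_t$, then $V\notin\Gamma_t$, and the expression is at least $2M-M=M$. In both cases it is at least $\min\{\psi_t(Y),M\}$.

Letting $\zeta\to0$, we bound the left side of (4) by $\pi(A_t)\log\big(e^{k+\lambda^2}\Sigma_t/\pi(A_t)\big)$. The inequality $\log u\le u$ then gives (4).

On $A_t$ we have $\psi_{t-1}<M$, so the sum of (4) over $t$ telescopes. Each $y$ contributes $\min\{\psi_{e(y)}(y),M\}-\psi_{s(y)}(y)+k(e(y)-s(y))$, which proves the lemma. ∎

### C. Spreading a Sublevel Set

The next lemma uses the shifts of [5], but stops before the two trajectories meet. This avoids the logarithm in Section III-A.

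**Lemma 5.** *Let $(U_t)$ be harmonic and $q\ge1$. Suppose that $U_t(v)\le\theta$ with $\theta>0$, and that $\|v-y\|\le r$. With probability at least $3/4$, a sample from $\mathsf P^q(y)$ lies within $6\lambda\sqrt q$ of the set $\{U_{t+q}\le64e^{r^2/q}\theta\}$.*

*Proof.* Run chains $V_j$ from $v$ and $V_j'$ from $y$ with common batches and common noise. Put $\Delta_j=V_j-V_j'$. In step $j+1$, add to the noise of the first chain a shift of length $\min\{r/q,\|\Delta_j\|\}$ in the direction $-\Delta_j$. The projected points $X,X'$ of this step then satisfy $\|X-X'\|\le(\|\Delta_j\|-r/q)_+$.

Let $\Phi_j(u):=(\|u\|-r(1-j/q))_+^2$. The last bound gives $\Phi_{j+1}(X-X')\le\Phi_j(\Delta_j)$. The gradient of $\Phi_{j+1}$ is $2$-Lipschitz, and at $u$ it is a nonnegative multiple of $u$. Since $\mathbb Eg$ is monotone and $\|g(X)-g(X')\|\le2\lambda$, a second-order expansion yields
$$\mathbb E\Phi_{j+1}(\Delta_{j+1})\le\mathbb E\Phi_j(\Delta_j)+4\lambda^2.$$
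As $\Phi_0(\Delta_0)=0$, we obtain $\mathbb E\|\Delta_q\|^2\le4\lambda^2q$. Hence $\|\Delta_q\|>6\lambda\sqrt q$ with probability at most $1/9$.

Without the shifts, Markov's inequality bounds the probability of $U_{t+q}(V_q)>64e^{r^2/q}\theta$ by $e^{-r^2/q}/64$. With the shifts, Lemma 1(b) bounds it by $1/8$. A union bound finishes the proof. ∎

From now on, fix an integer $N$ and a measurable $E\subset\mathcal W$, and define
$$U_N(v):=\Pr[\Pi(v+Z)\in E],\qquad U_t:=\mathsf P^{N-t}U_N\quad(0\le t\le N).\tag{5}$$
Each $U_t$ is continuous and satisfies Lemma 1(a). Put $R:=250\lambda$. For a level $z\ge6R$, define
$$B_t:=\{U_t\le\mathsf Q(z)\},\qquad B_t':=\{U_t\le\mathsf Q(z-6R)\},\qquad\theta_1:=64e^{9R^2}\mathsf Q(z).$$
For $0\le u\le z$ we have $\mathsf Q(z-u)\ge e^{u^2/2}\mathsf Q(z)$, and so $16\theta_1\le\mathsf Q(z-5R)$. Lemma 1(a) now shows that
$$\operatorname{dist}\big(x,\{U_t\le16\theta_1\}\big)\le R\quad\Longrightarrow\quad x\in B_t'.\tag{6}$$

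**Lemma 6.** *Let $\tau\ge1$ and $b\le N$ be integers. Suppose that each $y$ in a measurable set $A\subset\mathcal W$ has a time $s(y)\ge0$ with*
$$\tau\le b-s(y)\le3\tau,\qquad\operatorname{dist}(y,B_{s(y)})\le3R\sqrt\tau.$$
*Define*
$$A^+:=\{x\in\mathcal W:\operatorname{dist}(x,A)\le R\sqrt\tau/2\},\qquad A':=\{y\in A:\operatorname{dist}(y,\{U_b\le\theta_1\})\le30\lambda\sqrt\tau\}.$$
*Then*
$$\pi(A')\ge\tfrac12\pi(A)-e^{-24\lambda^2}\bar\pi(A^+)-e^{-18-\tau}.\tag{7}$$
*If also $b+\tau\le N$, then*
$$e^{3601\lambda^2}\sum_{t=b+1}^{b+\tau}\bar\pi(B_t'\cap A^+)\ge\tau\big[\pi(A')-e^{-18-\tau}\big].\tag{8}$$

*Proof.* Taking the least admissible $s(y)$ makes $s$ measurable. Let $\chi$ be the indicator of being farther than $6\lambda\sqrt{3\tau}$ from $\{U_b\le\theta_1\}$, and let $\chi_t:=\mathsf P^{b-t}\chi$. Lemma 5 gives $\chi_{s(y)}(y)\le1/4$ on $A$.

Apply Lemma 4 to the harmonic sequence $(\chi_t)_{b-3\tau\le t\le b}$, with $M=300\lambda^2\tau$ and $k=-25\lambda^2$. Taking $v=y$ in the infimum verifies its hypothesis. We have $k(e(y)-s(y))\ge-M/4$. Also $S_t\subset A^+$, because $\sqrt{2M}+\lambda\le R\sqrt\tau/2$. Therefore
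$$M\pi(A^*)-\tfrac M2\pi(A)\le3\tau e^{-24\lambda^2}\big[\bar\pi(A^+)+e^{-M}\bar\pi(\mathcal W)\big].$$
If $y\in A\setminus A^*$, then $\psi_b(y)<M$, so $y$ is within $\sqrt M$ of a zero of $\chi$. Since $\sqrt M+6\lambda\sqrt{3\tau}\le30\lambda\sqrt\tau$, this puts $y$ in $A'$. Dividing by $M$ and using (3) proves (7).

Next apply Lemma 4 to the sequence $(U_t/(8\theta_1))_{b\le t\le b+\tau}$ and the set $A'$. Take $s\equiv b$, $M=7200\lambda^2\tau$, and $k=M/(2\tau)=3600\lambda^2$. On $A'$ we have $\psi_b\le M/8+900\lambda^2\tau=M/4$, as required.

A point at which $\psi_t$ reaches $M$ contributes at least $3M/4$ to the left side of Lemma 4. Any other point contributes $k\tau-M/4=M/4$. Moreover, $S_t\subset B_t'\cap A^+$, by (6) and because $\sqrt{2M}+\lambda\le121\lambda\sqrt\tau$. Hence
$$\tfrac M4\pi(A')\le e^{3601\lambda^2}\sum_{t=b+1}^{b+\tau}\bar\pi(B_t'\cap A^+)+\tau e^{3607\lambda^2-7200\lambda^2\tau}.$$
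Since $M/4\ge\tau$, this implies (8). ∎

### D. Growth at All Scales

For $1\le t\le N$ and $y\in\mathcal W$, define the *lag*
$$a(t,y):=\min\big\{a\in\{1,\dots,t\}:\operatorname{dist}(y,B_{t-a})\le R\sqrt a\big\},$$
with $\min\emptyset=\infty$.

**Lemma 7.** *If $\sum_{t=1}^N\pi\{y\notin B_t:a(t,y)<\infty\}\ge N/8$, then*
$$G:=\sum_{t=1}^N\bar\pi(B_t'\setminus B_t)\ge e^{-3610\lambda^2}N.$$

*Proof.* Either the pairs with lag at most $3$ contribute at least $N/16$ to the sum in the hypothesis, or the pairs with larger finite lag do.

*Short lags.* For each $t$, apply (7) with $\tau=1$, $b=t$, and $A=\{y\in\mathcal W\setminus B_t:a(t,y)\le3\}$. By (6), $A'\subset B_t'\setminus B_t$. Summing over $t$ and using (3) and $\bar\pi\ge\pi$, we get $G\ge N/32-2e^{-18}N$. This suffices.

*Long lags.* Let $\tau$ range over $1,2,4,\dots$, and let $i\ge2$ satisfy $(i+1)\tau\le N$. Define $A_{\tau,i}$ as the set of $y\in\mathcal W$ for which some $s\in[(i-2)\tau,(i-1)\tau)$ satisfies
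$$\operatorname{dist}(y,B_s)\le3R\sqrt\tau,\qquad\operatorname{dist}(y,B_u)>R\sqrt\tau\quad\text{for all }s<u\le(i+1)\tau.\tag{9}$$

We first show that these sets have enough mass. Suppose that $a(t,y)\in[4\tau,8\tau)$. Put $s=t-a(t,y)$, and choose $i$ with $s\in[(i-2)\tau,(i-1)\tau)$. Then $(i+1)\tau\le t-\tau$, and the minimality of the lag gives (9). Thus $y\in A_{\tau,i}$ and $t\in[(i+2)\tau,(i+7)\tau)$. This interval contains $5\tau$ times, so
$$\sum_{\tau,i}\tau\,\pi(A_{\tau,i})\ge N/80.\tag{10}$$

We next show that the cylinders
$$\mathcal C_{\tau,i}:=\{(t,x):\ i\tau<t\le(i+1)\tau,\ x\in A_{\tau,i}^+\}$$
have bounded overlap. By (9), every $(t,x)\in\mathcal C_{\tau,i}$ has the following two properties.

1. $\operatorname{dist}(x,B_u)\ge R\sqrt\tau/2$ for all $u\in[t-\tau,t]$. In particular, $x\notin B_t$.
2. $\operatorname{dist}(x,B_u)\le4R\sqrt\tau$ for some $u\in[t-3\tau,t]$.

Property 1 at scale $\tau$ contradicts property 2 at any scale $\tau'\le\tau/128$. For a fixed $\tau$, the time $t$ determines $i$. Hence each $(t,x)$ lies in at most seven cylinders.

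Apply (7) and (8) to each $A_{\tau,i}$ with $b=i\tau$, and sum. The overlap bound and property 1 give
$$7e^{3601\lambda^2}G\ge\sum_{\tau,i}\tau\Big[\tfrac12\pi(A_{\tau,i})-e^{-24\lambda^2}\bar\pi(A_{\tau,i}^+)-2e^{-18-\tau}\Big].$$
The overlap bound and (3) also give $\sum_{\tau,i}\tau\bar\pi(A_{\tau,i}^+)\le7Ne^{6\lambda^2}$. Finally, $\sum_{\tau,i}\tau e^{-\tau}\le N$. By (10), the right side is at least $N/160-9e^{-18}N\ge N/200$. Since $1400\le e^{9\lambda^2}$, the lemma follows. ∎

### E. Proofs of the Main Results

*Proof of Theorem 2.* We first find $t_*$ and $w$ such that
$$w_t:=\mathsf W_2(\mathsf P^t(v),\pi)\le w\qquad\text{for all }t\ge t_*\text{ and }v\in\mathsf{ball}(D+\lambda).\tag{11}$$
The choice $t_*=0$ and $w=2D+\lambda$ always works.

If $\alpha>0$, apply Lemma 3 with $A=\mathcal W$ and $\varphi=0$. Using (3), $\alpha\le1$, and $\|X-Y\|^2\ge\frac12\|V-Y\|^2-\lambda^2$, we get
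$$(1+\alpha/2)\,w_{t+1}^2\le w_t^2+8\lambda^2.$$
Hence $w_t^2\le e^{-\alpha t/3}(2D+\lambda)^2+16\lambda^2/\alpha$. So (11) also holds with $t_*=\lceil6\log(2D+\lambda)/\alpha\rceil$ and $w^2=17\lambda^2/\alpha$.

Set $N:=4(t_*+\lceil w^2\rceil)$, using the better of the two choices. Then $N+1=O(\lambda^2T_*)$. Define
$$J:=\lceil e^{3617\lambda^2}\rceil,\qquad z_j:=6R(J+1-j)\quad(0\le j\le J),\qquad c_0:=\mathsf Q(z_0)/100.$$
We claim that the functions in (5) satisfy
$$\sum_{t=1}^N\pi\{U_t<\tfrac12\}\le\frac N2\quad\Longrightarrow\quad U_0>c_0\ \text{ on }\mathsf{ball}(D+\lambda).\tag{12}$$

Suppose that the left side holds but $U_0(v)\le c_0$ for some $v\in\mathsf{ball}(D+\lambda)$. Fix $j<J$ and take the level $z=z_j$. By Markov's inequality, $\mathsf P^t(v)$ gives $B_t$ mass at least $0.99$. Together with (11), this yields
$$\pi\{y:\operatorname{dist}(y,B_t)\le10w\}\ge0.98\qquad\text{for }t_*\le t\le N.$$
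Since $R\ge10$, we have $\pi\{y:a(t,y)<\infty\}\ge0.98$ whenever $t\ge t_*+\lceil w^2\rceil=N/4$. Also $B_t\subset\{U_t<1/2\}$. The sum in the hypothesis of Lemma 7 is therefore at least $N-N/2-N/4-N/50>N/8$.

Lemma 7 thus applies at each of the $J$ levels. The sets $B_t'\setminus B_t$ for different levels are disjoint, so
$$N\bar\pi(\mathcal W)\ge Je^{-3610\lambda^2}N\ge e^{7\lambda^2}N.$$
This contradicts (3) and proves (12).

Replacing $E$ by its complement replaces $U_t$ by $1-U_t$. The sets $\{U_t<1/2\}$ and $\{U_t>1/2\}$ are disjoint, so the left side of (12) holds for $E$ or for its complement. In either case, $U_0$ varies by at most $1-c_0$ on $\mathsf{ball}(D+\lambda)$.

For $x\in\mathcal W$, the law $\mathsf K^{N+1}(x)$ gives $E$ probability $\mathbb EU_0(x-g(x))$. As $E$ was arbitrary, Theorem 1 gives $\eta_0(\mathsf K^{N+1})\le1-c_0$. Consequently,
$$\eta_\varepsilon(\mathsf K^T)\le(1-c_0)^{\lfloor T/(N+1)\rfloor}\le2e^{-c_0T/(N+1)}.$$
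Since $c_0\ge\exp(-e^{O(\lambda^2)})$ and $N+1=O(\lambda^2T_*)$, the theorem follows. ∎

*Proof of Proposition 1.* We use the units of Appendix A.

(a) Let $H_t$ be the sum of the first $t$ noises. The chain started at $D$ equals $D+H_t-\max_{u\le t}H_u$ for as long as it stays positive. To become nonpositive by time $T$, it needs $\max_{t\le T}|H_t|\ge D/2$. By Kolmogorov's inequality, this has probability at most $4T/D^2$. The chain started at $-D$ is symmetric, and the sign of the output distinguishes the two.

(b) Give every user the loss $x^2/2+\lambda|x|/2$, which is $\lambda$-Lipschitz on $[-\lambda/2,\lambda/2]$. For $x\ne0$ we have $x-g(x)=-\frac\lambda2\operatorname{sign}x$. Each round therefore reverses the sign except with probability $\mathsf Q(\lambda/2)$. Compare the signs of the outputs from the starting points $\pm D$. ∎

*Proof of Theorem 3.* For $T\le T_0$, the claim follows by post-processing. Otherwise, let $\mathsf K,\mathsf K'$ be the kernels of two neighboring datasets, and let $\mu,\mu'$ be the corresponding laws of $W_{T-T_0}$. For every event $A$,
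$$\mu\mathsf K^{T_0}(A)\le\mu'\mathsf K^{T_0}(A)+\eta_0(\mathsf K^{T_0})\le e^\varepsilon\mu'(\mathsf K')^{T_0}(A)+\delta_{T_0}(\varepsilon)+\eta_0(\mathsf K^{T_0}).$$
Now apply Theorem 2. ∎

*Proof of Corollary 1.* By Theorem 2 and Banach's fixed point theorem, $\mathsf K$ has a unique invariant law $\mu_\infty$. Let $w^*$ minimize $F$, and let $W'$ be obtained from $W$ by one round. Then
$$\mathbb E\|W'-w^*\|^2\le\mathbb E\|W-w^*\|^2-2\eta\,\mathbb E[F(W)-F(w^*)]+\eta^2(L^2+d\sigma^2/m).$$
For $W\sim\mu_\infty$, the squared distances cancel, which gives the first term of the bound. The law of $W_T$ is within $2e^{-c_\lambda T/T_*}$ of $\mu_\infty$ in total variation, and $F$ varies by at most $2L\rho$. This gives the second term. ∎

*Proof of Corollary 2.* The hypotheses ensure that $\lambda$ agrees with (1). Given its batch, a round is a Gaussian mechanism whose ratio of sensitivity to noise is $2\lambda/m$. It is therefore $(\varepsilon_0,\delta')$-DP with $\varepsilon_0=8\lambda\sqrt\iota/m\le1$ and $\delta'=\delta/(4n^2)$. Subsampling improves $\varepsilon_0$ to $\log(1+\frac mn(e^{\varepsilon_0}-1))\le16\lambda\sqrt\iota/n$ [21].

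By advanced composition [22, Corollary 3.21], $T_0$ rounds are $(\varepsilon,T_0\delta'+\delta/4)$-DP if this per-round parameter is at most $\varepsilon/\sqrt{8T_0\log(4/\delta)}$. Hence $\delta_{T_0}(\varepsilon)\le\delta/2$ for
$$T_0:=\big\lfloor n^2\varepsilon^2/(2048\lambda^2\iota^2)\big\rfloor.$$

Note that $D=\lambda\rho/(\eta L)$. In case (b), this gives $T_*\le D^2=\lambda^2n^2\varepsilon^2/(C_\lambda^2\iota^3)$. In case (a), strong convexity and the Lipschitz bound force $\gamma\rho\le L$. Then $D\le\lambda/(\eta\gamma)\le n^2$, and so $T_*\le2n^2\varepsilon^2/(C_\lambda\iota^3)$.

In both cases, a large enough $C_\lambda$ makes $2e^{-c_\lambda T_0/T_*}\le\delta/2$ and $e^{-c_\lambda n^2/T_*}\le n^{-2}$. Theorem 3 gives the privacy claim. For $T\ge n^2$, Corollary 1 bounds the excess risk by $\eta dL^2+4L\rho/n^2$, which yields both rates. ∎
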